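\documentclass[twocolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\mathcal X}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A short proof that deep neural networks simulate tensor contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Sharir, Shashua and Carleo states that a softplus neural network can approximate the logarithm of a complex arithmetic circuit with little overhead in size and depth. It implies that tensor-network states with efficiently contractible amplitudes are compact neural quantum states. We give a short, self-contained proof. The circuit is evaluated as it stands, and a single halving loop then extracts the log-magnitude and the phase together. Every real gate involved is a limit of at most four softplus neurons, so no approximation error has to be tracked through the computation. The same argument reduces the dependence on the error $\epsilon$ from $\epsilon^{-1/2}\ln(1/\epsilon)$ to $\ln(1/\epsilon)$, and it allows purely real or purely imaginary amplitudes.
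\end{abstract}

\maketitle

\paragraph*{Introduction --}
A many-body wave function has exponentially many amplitudes, and variational methods depend on describing them with few parameters. Tensor-network states (TNS) obtain each amplitude by contracting small tensors~\cite{white,orus}. Neural quantum states (NQS) obtain its logarithm as the output of a neural network~\cite{carleo,bohrdt}. It is natural to ask whether the second description is always as economical as the first.

For feed-forward networks, Sharir, Shashua and Carleo~\cite{ssc} answered this question by simulating arbitrary arithmetic circuits, of which contraction schemes are a special case. Their network stores the logarithm of every intermediate value. To make this possible, each complex number is split into four non-negative parts. Most of their proof then goes into recovering a magnitude and a phase from the four resulting logarithms, by two different approximation schemes. We know of no other proof of their theorem.

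In this work, we take the logarithm only once, at the output. No splitting is then needed, and one recursion with a short induction replaces both approximation schemes. The two tools are classical: the replacement of gates by a few smooth neurons~\cite{koiran,lin}, and the digit-by-digit computation of elementary functions~\cite{volder,walther,bkm}. Our contribution is to show that together they give the whole theorem, with better bounds. Both are proved here in the form we need.

\paragraph*{Preliminaries --}
We use the models of Ref.~\cite{ssc}. Let $\X$ be the finite set of configurations $x=(x_1,\ldots,x_N)$ of $N$ discrete degrees of freedom. An \emph{arithmetic circuit} (AC) is a directed acyclic graph whose leaves hold the $0/1$ indicators of the events $x_i=k$. Every other node computes either the product of its predecessors or their weighted sum, with a complex weight $W_e$ on each incoming edge $e$. We put $W_{\max}\equiv\max\{1,\max_e\abs{W_e}\}$. A tensor network with a chosen contraction order is an AC for its amplitudes.

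A \emph{neural network} (NN) is a directed acyclic graph on the same inputs. Each hidden node applies the softplus function
\[
\sigma(t)\equiv\ln(1+e^t)
\]
to a real affine function of its predecessors. The two roots $g_1,g_2$ are real affine functions of their predecessors. As in Ref.~\cite{ssc}, the parameters may be any real numbers. In both models, depth is the length of a longest path. We write $\log z=\ln\abs{z}+i\arg z$, with $\arg z\in(-\pi,\pi]$.

Our proof passes through a third model. A \emph{sign circuit} has real values, two outputs, and gates of the forms
\[
\alpha s+\beta t+\gamma,\qquad s\cdot t,\qquad \sgn t .
\]
Here $s,t$ are inputs or values of earlier gates, and $\alpha,\beta,\gamma$ are real constants. We set $\sgn t=1$ for $t\geq0$ and $\sgn t=-1$ for $t<0$. A complex number is stored as its real and imaginary parts, so a product or a weighted sum of two complex numbers takes $O(1)$ gates. All implied constants in this paper are absolute.

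\paragraph*{Main Results --}
The argument rests on two facts, proved in App.~\ref{app:claims}. The first is that NN simulate sign circuits at a cost that does not depend on the accuracy. The second is that sign circuits gain one bit of the complex logarithm for every $O(1)$ gates.

\begin{claim}\label{claim:gates}
Consider a sign circuit with $S$ gates and depth $L$, on a finite set of inputs. For every $\delta>0$, there is an NN with $O(S)$ non-input nodes, $O(S)$ edges and depth at most $L+1$ that reproduces each output to within $\delta$ on this set.
\end{claim}

\begin{claim}\label{claim:log}
For every $R>0$ and integer $T\geq1$, there is a sign circuit with $O(T)$ gates that computes $\log z$ to within $2^{-T}(R+\pi)$ for all $z\in\C$ with $e^{-R}\leq\abs{z}\leq e^R$.
\end{claim}

Together they yield the simulation theorem, in the following strengthened form:

\begin{theorem}\label{th:main}
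Let $f:\X\to\C$ be computed by an AC with $n$ nodes, $m\geq2$ edges and depth $l$. Let $\epsilon,\mu\in(0,1]$, suppose that $\abs{f}\geq\mu$ on $\X$, and put
\[
c_*\equiv\ln\left(\frac1\epsilon\ln\frac{4W_{\max}}{\mu}\right).
\]
Then some softplus NN with real parameters, $O(n+m+c_*)$ nodes, $O(m+c_*)$ edges and depth $O(l\log m+c_*)$ satisfies
\[
\max_{x\in\X}\abs{g_1(x)+ig_2(x)-\log f(x)}<\epsilon .
\]
\end{theorem}

Theorem~1 of Ref.~\cite{ssc} assumes that $\abs{\re f}$ and $\abs{\im f}$ are both at least $f_{\min}>0$. It states the same three bounds, with $c_*$ replaced by
\begin{equation}\label{eq:c}
c\equiv\ln^2\left(\frac m\epsilon\ln\frac{W_{\max}}{f_{\min}}\right)+\frac{\ln(1/\epsilon)}{\sqrt\epsilon}.
\end{equation}
We read $f_{\min}$ in this formula as capped at $1$. The cap is automatic for normalized amplitudes, and without it the formula can be undefined (see also App.~\ref{app:related}). To recover that theorem, take $\mu=f_{\min}$ and write $\Lambda=\ln(W_{\max}/f_{\min})$. If $\Lambda\leq1$ then $c_*\leq1+\ln(1/\epsilon)$, and otherwise $c_*\leq1+\ln(m\Lambda/\epsilon)$. In both cases $c_*\leq c+2$.

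The proof of Theorem~\ref{th:main}, in App.~\ref{app:proof}, feeds the output of the AC into the circuit of Claim~\ref{claim:log} and applies Claim~\ref{claim:gates} to the result.

As an example, take a matrix product state (MPS) with local dimension $d$ and bond dimension $\chi$. Forming one site matrix from the indicators takes $O(d\chi^2)$ edges, and one matrix product takes $O(\chi^3)$. Multiplying the $N$ matrices along a balanced tree, as in Ref.~\cite{ssc}, gives an AC of depth $O(\log N)$. Hence:

\begin{corollary}
Consider an MPS on $N\geq2$ sites whose tensor entries have modulus at most $W_{\max}$ and whose amplitudes have modulus at least $\mu$. Put $m=N(d+\chi)\chi^2$. Its log-amplitudes are approximated to within $\epsilon$ by an NN with $O(m+c_*)$ edges and depth $O(\log N\log m+c_*)$.
\end{corollary}

\paragraph*{Discussion --}
We have derived the inclusion of efficiently contractible TNS in NQS from three properties of softplus. Its odd part is linear, which gives sums. It is curved at the origin, which gives products. Its slopes at $\pm\infty$ differ, which gives signs.

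Like the original theorem, ours counts nodes, edges and layers, and does not bound the parameters of the network. Both constructions use very large parameters, but ours uses them in every product. The log-space construction of Ref.~\cite{ssc} may therefore remain preferable in floating-point arithmetic, particularly for non-negative circuits.

\appendix

\section{Related Works on Simulating Circuits with Neural Networks}\label{app:related}

The closest work is Ref.~\cite{ssc}. After its reduction to non-negative circuits, it finds the magnitude by inverting softplus in two regimes. One of them uses a bisection built from approximate step functions and Yarotsky's approximate products~\cite{yarotsky}, whose errors must be controlled at each step. It finds the phase by separating quadrants and constructing a piecewise-linear approximation of $\arctan e^t$, which is the source of the factor $\epsilon^{-1/2}$. From that proof we keep only the binary trees for nodes of large in-degree and the general idea of bisection.

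The motivation given there for working in log-space is that Yarotsky's multiplier grows with the required accuracy. That multiplier is designed for ReLU. For a smooth activation such as softplus, Lin, Tegmark and Rolnick~\cite{lin} showed that four neurons multiply to any accuracy, and Eq.~\eqref{eq:product} below is their formula. Earlier, Koiran and Sontag~\cite{koiran} replaced linear, product and threshold gates by sigmoidal neurons on a finite input set, in their study of VC dimension. Claim~\ref{claim:gates} is the softplus version of that device. General gate-by-gate compilation results appear in Ref.~\cite{kratsios}.

Claim~\ref{claim:log} drives $z$ towards $1$ by factors whose logarithms are known. This idea goes back to Briggs' logarithm tables, and underlies the CORDIC~\cite{volder,walther} and BKM~\cite{bkm} algorithms. Those algorithms choose factors that are cheap in binary hardware. We may use any real constants, so we halve the step exactly, which makes convergence immediate.

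Two remarks concern the range of the bisection in Ref.~\cite{ssc}. First, its search interval has length at least $\ln((mW_{\max})^m/f_{\min})$. It therefore depends on $W_{\max}$ even when $f_{\min}$ is comparable to $W_{\max}$, so that proof also calls for reading Eq.~\eqref{eq:c} with $f_{\min}$ capped. Second, the interval comes from bounding a non-negative AC by $(mW_{\max})^m$, which fails for general circuits: squaring the value $2$ repeatedly gives $2^{2^k}$ with $O(k)$ edges. We use the doubly exponential bound~\eqref{eq:range} instead. Since each of our halving steps costs $O(1)$ gates, the stated size and depth still hold for every AC.

\section{Proofs of Claims on Sign Circuits}\label{app:claims}

\subsection{Proof of Claim~\ref{claim:gates}}

The gates take finitely many values on the given inputs. Hence we can fix $\eta>0$ such that no sign gate ever receives a value in $[-\eta,0)$. Define
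\begin{align*}
q(y)&\equiv\sigma(y)+\sigma(-y),\\
h(y)&\equiv\sigma(y+1)-\sigma(y-1)-1 .
\end{align*}
Then $q(y)=\ln(2+2\cosh y)=\ln4+y^2/4+O(y^4)$ as $y\to0$, and $h(y)\to\pm1$ as $y\to\pm\infty$. Therefore
\begin{align}
y&=\sigma(y)-\sigma(-y),\label{eq:affine}\\
st&=\lim_{\lambda\to\infty}\lambda^2\left[q\left(\frac{s+t}{\lambda}\right)-q\left(\frac{s-t}{\lambda}\right)\right],\label{eq:product}\\
\sgn t&=\lim_{\lambda\to\infty}h\big(\lambda(t+\eta)\big),\qquad t\notin[-\eta,0).\label{eq:sign}
\end{align}
The same asymptotics show that both limits are unchanged if $s,t$ on the right are replaced by any $s_\lambda\to s$ and $t_\lambda\to t$.

Replace every gate by the corresponding right-hand side, with one common finite $\lambda$. For affine gates, use Eq.~\eqref{eq:affine} with $y=\alpha s+\beta t+\gamma$. By induction along the circuit, on each input the value of every replaced gate tends to its true value as $\lambda\to\infty$. There are finitely many inputs, so one large $\lambda$ makes all output errors smaller than $\delta$.

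Each replaced gate is an affine combination of at most four softplus neurons, whose arguments are affine in at most two earlier values. Substituting the combinations for those earlier values gives an NN with at most $4S$ hidden nodes, each with at most eight incoming edges. The two roots form the combinations for the outputs, and the depth is at most $L+1$. \hfill$\square$

\subsection{Proof of Claim~\ref{claim:log}}

Let $\rho_j=2^{-j}R$ and $\theta_j=2^{-j}\pi$. Start from $z_0=z$ and $w_0=0$, and for $j=1,\ldots,T$ compute
\begin{align*}
a_j&=\sgn\big(\abs{z_{j-1}}^2-1\big),\qquad b_j=\sgn(\im z_{j-1}),\\
w_j&=w_{j-1}+a_j\rho_j+ib_j\theta_j,\\
z_j&=z_{j-1}(\cosh\rho_j-a_j\sinh\rho_j)(\cos\theta_j-ib_j\sin\theta_j).
\end{align*}
The output is $w_T$. The hyperbolic and trigonometric values are constants, so each step takes $O(1)$ gates.

Let $u_j=\log z-w_j$ be the error after $j$ steps. Since $a_j,b_j\in\{\pm1\}$, the last line reads $z_j=z_{j-1}e^{-a_j\rho_j-ib_j\theta_j}$, and so $z_j=e^{u_j}$ for all $j$. We show by induction that
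\begin{equation}\label{eq:invariant}
\abs{\re u_j}\leq\rho_j,\qquad\abs{\im u_j}\leq\theta_j .
\end{equation}
This holds for $j=0$ by assumption. For $j\geq1$ we have $\im u_{j-1}\in(-\pi,\pi]$, by the choice of branch if $j=1$ and by induction otherwise. On this interval $\sgn\sin t=\sgn t$. Thus $z_{j-1}=e^{u_{j-1}}$ gives
\[
a_j=\sgn(\re u_{j-1}),\qquad b_j=\sgn(\im u_{j-1}).
\]
Step $j$ therefore acts on each coordinate of the error by $t\mapsto t-r\sgn t$, with $r=\rho_j$ or $r=\theta_j$. This map sends $[-2r,2r]$ into $[-r,r]$, which proves Eq.~\eqref{eq:invariant}. In particular, $\abs{u_T}\leq2^{-T}(R+\pi)$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

We first bound the range of $f$, which fixes the number of halving steps, and then assemble the network.

\subsection{Bounding $\abs{f}$}

Replace each node with more than two incoming edges by a balanced binary tree of nodes of the same type. For a sum, keep the original weights on the edges entering the tree and use weight $1$ inside it. The new AC computes $f$ with at most $m$ non-input nodes, each of in-degree at most two. Its depth $D$ satisfies
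\begin{equation}\label{eq:depth}
D\leq m,\qquad D\leq l\lceil\log_2m\rceil .
\end{equation}

Put $K=4W_{\max}/\mu\geq4$. If the arguments of a node have modulus at most $B$, where $B\geq K$, then its value has modulus at most $\max\{B^2,2W_{\max}B\}=B^2$. The leaves are bounded by $K$, so induction on depth gives the upper bound in
\begin{equation}\label{eq:range}
K^{-1}\leq\mu\leq\abs{f}\leq K^{2^D}.
\end{equation}
Hence $e^{-R}\leq\abs{f}\leq e^R$ for $R=2^D\ln K$.

\subsection{Assembling the Network}

Written in real and imaginary parts, the new AC is a sign circuit with $O(m)$ gates and depth $O(D)$. Append to it the circuit of Claim~\ref{claim:log}, with the above $R$ and with
\[
T=D+\left\lceil\log_2\frac{8\ln K}{\epsilon}\right\rceil=D+O(c_*).
\]
Since $R\geq\ln4>\pi/3$, the combined circuit computes $\log f$ to within $2^{-T}\cdot4R\leq\epsilon/2$. By Eq.~\eqref{eq:depth}, it has $O(m+T)=O(m+c_*)$ gates and depth $O(D+T)=O(l\log m+c_*)$.

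Apply Claim~\ref{claim:gates} with $\delta=\epsilon/4$. The total error is at most $\epsilon/2+\sqrt2\,\epsilon/4<\epsilon$. Counting the at most $n$ inputs, the resulting NN has $O(n+m+c_*)$ nodes, $O(m+c_*)$ edges and depth $O(l\log m+c_*)$. \hfill$\square$

\section{Extending the Result to Continuous Inputs}\label{app:continuous}

The proof above is complete for the model of Ref.~\cite{ssc}, whose inputs are indicators. We add that, under the hypothesis $f_{\min}>0$ made there, the same bounds hold with $\mu=f_{\min}$ when the leaves range over any set $\X\subseteq[-1,1]^p$. The device is a median of shifted copies, as in Ref.~\cite{lu}.

Passing to the closure, we may assume that $\X$ is compact. Since $\im f$ never vanishes, $\abs{\arg f}\leq\pi-\kappa$ for some $\kappa>0$. Eq.~\eqref{eq:range} still holds. Double the $R$ of App.~\ref{app:proof} and increase $T$ by one, so that still $\rho_T+\theta_T\leq\epsilon/2$. Fix $\tau$ with $0<4\tau<\min\{\kappa,\rho_T,\theta_T\}$. For $k=0,\ldots,4$, run a copy of the circuit of Claim~\ref{claim:log} on $z=e^{k\tau(1+i)}f(x)$ and subtract $k\tau(1+i)$ from its output. Each copy gives the real and imaginary parts of $\log f(x)$ to within $\rho_T$ and $\theta_T$.

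A sign gate in a copy receives $0$ only if $\ln\abs{z}\in\rho_T\Z$ or $\arg z\in\theta_T\Z$. For a given $x$, each of these events occurs for at most one $k$. In at least three copies, therefore, the arguments of all sign gates stay away from $0$ on a neighborhood of $x$. For these copies, the replacement in the proof of Claim~\ref{claim:gates}, now with $\eta=0$, converges uniformly on that neighborhood.

In each coordinate, output the median of the five results. It lies between the smallest and the largest of the three accurate ones. The median is a fixed composition of maxima and minima, and $s+\sigma(\lambda(t-s))/\lambda$ is within $(\ln2)/\lambda$ of $\max\{s,t\}$ for all real $s,t$. Hence $O(1)$ neurons approximate the median uniformly on $\R^5$. Finitely many of the neighborhoods cover $\X$, so one large $\lambda$ gives error less than $\epsilon$ everywhere. \hfill$\square$

\end{document}
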